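# Tail symmetry of Archimedean copulas: tail-dependent examples in two dimensions and lower bounds in higher dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The measure of Kato, Yoshiba and Eguchi compares the upper and lower joint tail probabilities of a copula at each threshold. It vanishes identically for the Frank family, the only radially symmetric bivariate Archimedean family. We show that the measure does not single out this family, even among frailty copulas. For every $\lambda\in(0,1)$, a branching process yields frailty copulas with tail dependence coefficient $\lambda$ whose bivariate lower and upper tail probabilities agree at all thresholds. Such copulas form families with arbitrarily many parameters.

Higher dimensions behave in the opposite way. Every frailty copula other than independence satisfies $\mathbb E\min_{i\le k}U_i+\mathbb E\max_{i\le k}U_i>1$ for each $k\ge3$, and sharp bounds on the excess are given for $k=3$. A $d$-dimensional Archimedean copula whose pairs and triples have symmetric tails is shown to be the independence copula if $d\ge4$. The same holds for $d=3$ provided that the lower tail order exists.

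## 1 Introduction

Archimedean copulas are popular in finance, actuarial science and survival analysis because one univariate function, the generator, describes the whole dependence structure. Particularly convenient are the frailty copulas, whose generators are Laplace transforms and which exist in every dimension. The price of this simplicity is that the two tails cannot be modelled separately.

A natural question is whether the two tails can be made equal. If equality means radial symmetry, the answer is classical. Frank (1979) proved that the only radially symmetric bivariate Archimedean copulas are those of the Frank family, with independence and the lower Fréchet–Hoeffding bound as limiting cases. None of them is tail dependent.

Other ways of comparing the tails have been studied by Rosco and Joe (2013) and Krupskii (2017), among others. Kato, Yoshiba and Eguchi (2020), hereafter KYE, introduced
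$$
\alpha(u)=\log\frac{\mathbb P(U_1>1-u,\ U_2>1-u)}{\mathbb P(U_1\le u,\ U_2\le u)},\qquad 0<u\le 0.5 .
$$
They noted that radial symmetry implies $\alpha\equiv0$, and their only dependent Archimedean example with $\alpha\equiv0$ is the Frank copula. For the BB7 copula with both tail dependence coefficients near $0.5$, they found $\alpha$ to be close to zero. One may therefore ask whether their implication can be reversed for Archimedean copulas, which would strengthen Frank's theorem, or whether the near symmetry of the BB7 example can be made exact.

In this paper we show that the answer depends on the dimension.

- In two dimensions the implication cannot be reversed. For each $\lambda\in(0,1)$ there are frailty copulas with $\alpha\equiv0$ and both tail dependence coefficients equal to $\lambda$, in families with any number of parameters.
- In three or more dimensions, every frailty copula other than independence is asymmetric. Its asymmetry, integrated over all thresholds in $(0,1)$, always favours the upper tail.
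- Tail symmetry of pairs and triples characterizes independence among all Archimedean copulas of dimension at least four. It does so in dimension three if the lower tail order exists.

Section 2 defines the measures. Section 3 presents the constructions, and Section 4 gives the lower bounds and the characterization. Section 5 relates the results to earlier work, and Section 6 lists what remains open. The proofs are collected in the Supplementary Material.

Throughout, a *generator* is a continuous non-increasing function $\psi:[0,\infty)\to[0,1]$, strictly decreasing where positive, with $\psi(0)=1$ and $\psi(\infty)=0$. The $n$-fold iterate of a function $G$ is written $G^{\circ n}$.

## 2 Definitions and basic properties

The function $C(u_1,\dots,u_d)=\psi\{\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\}$ is a copula if and only if $\psi$ is $d$-monotone. This means that $(-1)^{d-2}\psi^{(d-2)}$ exists and is non-negative, non-increasing and convex on $(0,\infty)$ (McNeil and Nešlehová, 2009, Theorem 2.2 and Proposition 2.3).

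We call $C$ a *frailty copula* if $\psi(t)=\mathbb E e^{-tV}$ for a random variable $V>0$. In that case $U_i=\psi(E_i/V)$, $i=1,\dots,d$, has the copula $C$ for every $d$, where the $E_i$ are standard exponential variables, independent of each other and of $V$ (Marshall and Olkin, 1988).

**Definition 1.** Let $(U_1,\dots,U_d)$ have the Archimedean copula $C$. For $2\le k\le d$ and $0\le u\le1$, put
$$
L_k(u)=\mathbb P\Big(\max_{i\le k}U_i\le u\Big),\qquad R_k(u)=\mathbb P\Big(\min_{i\le k}U_i>1-u\Big),\qquad \Delta_k=R_k-L_k .
$$
For $0<u\le0.5$, put $\alpha_k(u)=\log\{R_k(u)/L_k(u)\}$, with $\log(0/0)=0$.

Thus $\alpha_2$ is the measure of KYE. The trivariate measure appears in the published version of their paper, and the general one in Koike, Kato and Yoshiba (2024). Note that $L_k(\psi(t))=\psi(kt)$. Inclusion–exclusion gives
$$
R_2(u)=2u-1+L_2(1-u),\qquad R_3(u)=3u-2+3L_2(1-u)-L_3(1-u), \tag{1}
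$$
and the next proposition follows by substitution.

**Proposition 1.** *Let $g(u)=u-L_2(u)$. Then*
$$
\Delta_2(u)=g(u)-g(1-u),\qquad \Delta_3(u)-\Delta_3(1-u)=3\Delta_2(u).
$$
*Hence $\alpha_2\equiv0$ if and only if $g$ is symmetric about $0.5$. If $\alpha_2\equiv\alpha_3\equiv0$, then $\Delta_2=\Delta_3=0$ on all of $[0,1]$.*

## 3 Frailty copulas with symmetric tails

### 3.1 A two-parameter extension of the Frank copula

Fix $\lambda\in[0,1)$ and set
$$
G(w)=\lambda w+(1-\lambda)w^2,\qquad m=2-\lambda,\qquad \gamma=\log_2 m\in(0,1].
$$
Let $(Z_n)$ be the Galton–Watson process with $Z_0=1$ in which an individual has one child with probability $\lambda$ and two children otherwise. Then $W=\lim Z_n/m^n$ exists, is almost surely positive and has mean one. Its Laplace transform $\Phi$ satisfies
$$
\Phi(mz)=G(\Phi(z)); \tag{2}
$$
see Athreya and Ney (1972, Chapter I).

**Definition 2.** For $\lambda\in[0,1)$ and $\theta\ge0$, let $C_{\lambda,\theta}$ have the generator
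$$
\psi_{\lambda,0}(t)=\Phi(t^\gamma),\qquad \psi_{\lambda,\theta}(t)=-\frac1\theta\log\big\{1-(1-e^{-\theta})\Phi(t^\gamma)\big\}\quad(\theta>0).
$$

For $\lambda=0$ we have $W=1$ and $\gamma=1$, so $C_{0,\theta}$ is the Frank copula.

**Theorem 1.** *Each $C_{\lambda,\theta}$ is a frailty copula with $\alpha_2\equiv0$, and both of its tail dependence coefficients equal $\lambda$. Its diagonal is $L_2=G$ for $\theta=0$, and*
$$
L_2(u)=u-\frac1\theta\log\left\{1+(1-\lambda)\frac{(1-e^{-\theta u})(1-e^{-\theta(1-u)})}{1-e^{-\theta}}\right\} \tag{3}
$$
*for $\theta>0$. If $\lambda>0$, the bivariate copula is not radially symmetric.*

See the Supplementary Material for the proof.

### 3.2 Frailty copulas with a prescribed diagonal

The construction above needs $G$ to be a probability generating function. The next theorem removes this requirement near $G$.

**Theorem 2.** *Let $\lambda\in(0,1)$ and $k\ge0$. There is $\epsilon>0$ with the following property. For every real polynomial $q$ of degree at most $k$ with coefficients in $[-\epsilon,\epsilon]$, some frailty copula has the diagonal*
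$$
L_2(u)=\lambda u+(1-\lambda)u^2+u^2(1-u)^2q(u).
$$
*Both tail dependence coefficients of this copula equal $\lambda$, and*
$$
\Delta_2(u)=u^2(1-u)^2\{q(1-u)-q(u)\}.
$$

**Corollary 1.** *Let $\lambda\in(0,1)$. Among frailty copulas with both tail dependence coefficients equal to $\lambda$:*

*(i) those with $\alpha_2\equiv0$ include families with arbitrarily many identifiable parameters;*

*(ii) for any $0<u_1<\dots<u_n<0.5$, there is one for which $\alpha_2$ changes sign at each $u_j$ and has no other zero in $(0,0.5)$.*

For (i), take $q$ to be a polynomial in $u(1-u)$. For (ii), take a small non-zero multiple of $(1-2u)\prod_j\{u(1-u)-u_j(1-u_j)\}$.

The copula in (ii) has the same tail probabilities as $C_{\lambda,0}$ at $u_1,\dots,u_n$. The chi-squared statistic of KYE (Theorem 5) at these thresholds therefore has the same distribution under both copulas, for every sample size.

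The zero function is the only curve $\alpha_2$ for which the ambiguity in (i) occurs.

**Proposition 2.** *Suppose that two frailty copulas have the same $\alpha_2$ on an open subinterval of $(0,0.5)$, and that it is not identically zero there. Then they have the same diagonal. If in addition $1-\psi$ is regularly varying at $0$ with positive index for both generators, the copulas coincide.*

## 4 Tail asymmetry in three or more dimensions

### 4.1 A lower bound for frailty copulas

Define the integrated asymmetry
$$
I_k=\int_0^1\Delta_k(u)\,du=\mathbb E\min_{i\le k}U_i+\mathbb E\max_{i\le k}U_i-1 .
$$
Clearly $I_2=0$. Let $\tau$ be Kendall's tau of $(U_1,U_2)$, and let $\varphi=6\int_0^1L_2(u)\,du-2$ be Spearman's footrule.

**Theorem 3.** *For every frailty copula other than the independence copula, the following hold.*

*(i) $I_k>0$ for all $k\ge3$, and $\alpha_k$ has only isolated zeros in $(0,0.5]$.*

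*(ii) We have*
$$
0<\tfrac58(\tau-\varphi)<I_3<\tfrac56(\tau-\varphi),
$$
*and neither constant can be improved.*

The sign in (i) is the same for all frailty copulas, including those usually chosen for a heavy lower tail. For example, the Clayton copula with parameter $1$ has $I_3=6\log2-1.5\log3-2.5\simeq0.0110$. The two bounds in (ii) are $0.0097$ and $0.0130$.

The lower bound carries over to the measures themselves.

**Corollary 2.** *Every frailty copula other than the independence copula satisfies*
$$
\max_{k=2,3}\ \sup_{0<u\le0.5}|\alpha_k(u)|>\tau-\varphi>0 .
$$

### 4.2 A characterization of the independence copula

Theorem 3 relies on the frailty. The next result applies to general Archimedean copulas, including negatively dependent and non-strict ones.

**Theorem 4.** *Let $C$ be a $d$-dimensional Archimedean copula with $\alpha_2(u)=\alpha_3(u)=0$ for $0<u\le0.5$. Assume that either*

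*(a) $d\ge4$, or*

*(b) $d=3$ and $\log C(u,u,u)/\log u$ converges as $u\downarrow0$.*

*Then $C$ is the independence copula.*

The condition in (b) holds whenever $C$ has a lower tail order, that is, whenever $C(u,u,u)$ is regularly varying at $0$. By Theorem 1, the hypothesis on $\alpha_3$ cannot be omitted in any dimension.

## 5 Comparison with existing results

Frank (1979) assumes that a copula and its survival copula agree on the whole unit square. Theorems 1 and 2 show that agreement on the diagonal is not enough, even for completely monotone generators. Patton (2006) obtained symmetric tails with tail dependence by averaging BB7 copulas and their survival copulas. Our examples achieve this within the frailty class.

It is known that the Frank copula loses radial symmetry in dimension three (Joe, 1997; see also Mai, 2020). Together with Frank's theorem, this rules out radially symmetric Archimedean copulas other than independence for $d\ge3$. Theorems 3 and 4 use only the diagonals. Theorem 1 shows that they cannot be reduced to Frank's theorem by passing to bivariate margins.

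The recovery of a generator from its diagonal through Schröder's equation is due to Frank (1996); see also Alsina, Frank and Schweizer (2006) and Wysocki (2012). The issue in Theorem 2 is to show that the solution is completely monotone.

Several ingredients of our proofs are classical. Stable subordination and logarithmic compounding are standard operations on frailties (Joe, 1997). Small values of $W$ are traditionally analysed through long single lines of descent (Dubuc, 1971). The formula for $\tau$ is that of Oakes (1989), and the functions $\Phi_\eta$ and $h$ below come from the constructions of Koenigs and Böttcher (Milnor, 2006).

## 6 Discussion

We have seen that exact tail symmetry is compatible with any tail dependence coefficient in $(0,1)$ for bivariate frailty copulas, but that it never extends to triples under a dependent frailty model. Since $I_3$ is bounded below by bivariate quantities, Theorem 3 also gives a restriction that can be checked before such a model is fitted.

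Two questions are not settled here. We do not know whether the convergence condition in Theorem 4(b) can be dropped. Nor do we know whether a frailty copula with $\alpha_2\equiv0$ and no tail dependence must belong to the Frank family.

# Supplementary Material

## S1 Proofs

The letters $K$ and $c$ denote positive constants whose values may change from line to line.

### S1.1 Proof of Theorem 1

Let $S$ be independent of $W$ with $\mathbb Ee^{-tS}=\exp(-t^\gamma)$. Then $\psi_{\lambda,0}$ is the Laplace transform of $V=W^{1/\gamma}S$.

For $\theta>0$, put $p=1-e^{-\theta}$. Then $\psi_{\lambda,\theta}$ is the Laplace transform of the sum of $N$ independent copies of $V$, where $N$ is independent of them and $\mathbb P(N=n)=p^n/(n\theta)$ for $n\ge1$.

Since $2^\gamma=m$, equation (2) gives $\psi_{\lambda,0}(2t)=G(\psi_{\lambda,0}(t))$. Hence $L_2=G$ and $g(u)=(1-\lambda)u(1-u)$ when $\theta=0$.

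For $\theta>0$, write $w=\psi_{\lambda,0}(t)$ and $u=\psi_{\lambda,\theta}(t)$. Then $e^{-\theta u}=1-pw$ and $e^{-\theta L_2(u)}=1-pG(w)$, so
$$
e^{\theta g(u)}=1+(1-\lambda)\,pw\,\frac{1-w}{1-pw}.
$$
Here $pw=1-e^{-\theta u}$ and $(1-w)/(1-pw)=(1-e^{-\theta(1-u)})/p$, which proves (3).

In both cases $g$ is symmetric about $0.5$ and $g'(0)=1-\lambda$. Thus $\alpha_2\equiv0$ and both tail dependence coefficients equal $\lambda$. The last assertion follows from Frank's theorem, as stated in Section 1. ∎

### S1.2 Proof of Theorem 2

Let $\eta\in\mathbb C^{k+1}$ be the coefficient vector of $q$, and let $|\eta|$ be its maximum norm. Put $G_\eta(w)=G(w)+w^2(1-w)^2q(w)$. For every $\eta$,
$$
G_\eta(0)=0,\qquad G_\eta'(0)=\lambda,\qquad G_\eta(1)=1,\qquad G_\eta'(1)=m>1 .
$$
We apply the linearization theorem at a repelling fixed point (Milnor, 2006, Section 8). It gives a unique entire function $\Phi_\eta$ with
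$$
\Phi_\eta(0)=1,\qquad \Phi_\eta'(0)=-1,\qquad \Phi_\eta(mz)=G_\eta(\Phi_\eta(z)),
$$
and $\Phi_\eta(z)$ is jointly holomorphic in $(\eta,z)$. By uniqueness, $\Phi_\eta$ is real on the real axis when $\eta$ is real.

For $z>0$, bounded convergence gives $\Phi_0(z)=\mathbb E[\Phi_0(z/m^n)^{Z_n}]\to\mathbb Ee^{-zW}$. Hence $\Phi_0=\Phi$ on the right half-plane.

Because $\gamma<1$, we can choose $\omega\in(\pi/2,\pi)$ with $\gamma\omega<\pi/2$. On the sector $\Sigma=\{t\neq0:|\arg t|\le\omega\}$, define $\Psi_\eta(t)=\Phi_\eta(t^\gamma)$. Then
$$
\Psi_\eta(2t)=G_\eta(\Psi_\eta(t)). \tag{S1}
$$
Put $a=-\log_2\lambda>0$. We shall show that $\Psi_\eta$ is the Laplace transform of a probability density when $\eta$ is real and small.

*Step 1: a bound on the sector.* For $|\eta|\le1$ and $|w|\le1$, we have $|G_\eta(w)|\le|w|(\lambda+K_0|w|)$ with a fixed $K_0$. Choose $r\in(0,1)$ with $\nu=\lambda+K_0r<1$. If $|w|\le r$, then $|G_\eta^{\circ n}(w)|\le r\nu^n$, and therefore
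$$
|G_\eta^{\circ n}(w)|\le r\lambda^n\prod_{j\ge0}(1+K_0r\nu^j/\lambda)\le K\lambda^n. \tag{S2}
$$

On $\Sigma$ we have $|\Psi_0(t)|\le\Phi(|t|^\gamma\cos\gamma\omega)$, which tends to zero as $|t|\to\infty$. Choose $T\ge1$ with $|\Psi_0|\le r/2$ on the compact set $\Sigma\cap\{T\le|t|\le2T\}$. Then choose $\eta_0\in(0,1]$ such that $|\Psi_\eta|\le r$ on this set whenever $|\eta|\le\eta_0$.

By (S1) and (S2), $|\Psi_\eta(t)|\le K|t|^{-a}$ for $t\in\Sigma$ with $|t|\ge T$. For $|t|\le T$, joint holomorphy gives $|\Psi_\eta(t)-1|\le K|t|^\gamma$. Both bounds are uniform in $|\eta|\le\eta_0$. The Schwarz lemma in the variable $\eta$ now yields
$$
|D(t)|\le K|\eta|\min(|t|^\gamma,|t|^{-a}),\qquad t\in\Sigma,\quad |\eta|\le\eta_0, \tag{S3}
$$
where $D=\Psi_\eta-\Psi_0$.

*Step 2: inversion.* Let $\eta$ be real, and let $\Gamma$ be the boundary of $\Sigma$, oriented upwards. Define the real-valued function
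$$
\xi(x)=\frac1{2\pi i}\int_\Gamma e^{xt}D(t)\,dt,\qquad x>0 .
$$
For $s>0$, Fubini's theorem and Cauchy's formula in $\Sigma$ are justified by (S3), and they give
$$
\int_0^\infty e^{-sx}\xi(x)\,dx=\frac1{2\pi i}\int_\Gamma\frac{D(t)}{s-t}\,dt=D(s).
$$

In the definition of $\xi$, replace the part of $\Gamma$ in $|t|<1/x$ by the arc $\Sigma\cap\{|t|=1/x\}$, and substitute $y=xt$. Each of the two bounds in (S3) then gives a convergent integral that does not depend on $x$. Hence
$$
|\xi(x)|\le K|\eta|\min(x^{a-1},x^{-1-\gamma}). \tag{S4}
$$

*Step 3: the unperturbed density.* The density $\sigma$ of the stable variable $S$ is continuous and positive on $(0,\infty)$, and is asymptotic to a multiple of $y^{-1-\gamma}$ at infinity (Zolotarev, 1986). Thus $\sigma(y)\ge cy^{-1-\gamma}$ for $y\ge1$. The density $v$ of $W^{1/\gamma}S$ therefore satisfies
$$
v(x)=\mathbb E\big[W^{-1/\gamma}\sigma(xW^{-1/\gamma})\big]\ge c\,x^{-1-\gamma}\,\mathbb E[W\mathbf 1(W\le x^\gamma)] .
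$$

Put $b=\mathbb E[W\mathbf 1(W\le1)]$, which is positive because $W>0$ and $\mathbb EW=1$. For $x\ge1$, the last expectation is at least $b$.

Now let $2^{-n}\le x<2^{1-n}$ with $n\ge1$. The event $Z_n=1$ has probability $\lambda^n$, and conditionally on it $W$ is distributed as $m^{-n}W$. Since $x^\gamma\ge m^{-n}$, the expectation is at least $b\lambda^nm^{-n}\ge b(x/2)^{a+\gamma}$. Consequently
$$
v(x)\ge c\min(x^{a-1},x^{-1-\gamma}). \tag{S5}
$$

By (S4) and (S5), $v+\xi\ge0$ for small $|\eta|$. This function has the Laplace transform $\Psi_\eta$, and its total mass is $\Psi_\eta(0+)=1$. By (S1), the corresponding frailty copula has the diagonal $G_\eta$. Its tail dependence coefficients are $G_\eta'(0)=\lambda$ and $2-G_\eta'(1)=\lambda$. The formula for $\Delta_2$ follows from Proposition 1. ∎

### S1.3 Proof of Proposition 2

A frailty generator is real analytic on $(0,\infty)$ with a negative derivative. Hence all $L_k$ and $R_k$ are real analytic on $(0,1)$, and they are positive there. It follows that $Q=R_2/L_2$ is the same for the two copulas on all of $(0,1)$.

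Applying (1) at $u$ and at $1-u$ and eliminating $L_2(1-u)$, we obtain
$$
\{Q(u)Q(1-u)-1\}L_2(u)=(2u-1)\{Q(1-u)-1\}.
$$
The right-hand side has only isolated zeros. So $Q$ determines $L_2$ on a dense set, and hence everywhere.

Let $\psi_1,\psi_2$ be the generators and put $\zeta=\psi_1^{-1}\circ\psi_2$. Equality of the diagonals means that $\zeta(2t)=2\zeta(t)$. Under the additional assumption, $\zeta$ is regularly varying at $0$, necessarily with index one. Therefore
$$
\frac{\zeta(xt)}{\zeta(t)}=\lim_{n\to\infty}\frac{\zeta(2^{-n}xt)}{\zeta(2^{-n}t)}=x .
$$
Thus $\zeta$ is linear and the copulas coincide. ∎

### S1.4 Proofs of Theorem 3 and Corollary 2

Let $U_0=\psi(E_0/V')$, where $(E_0,V')$ is a copy of $(E_1,V)$ independent of everything else. Then $U_0$ is uniform. Put $\rho=V'/V$. Since the copula is not the independence copula, $\mathbb P(\rho\ne1)>0$.

Conditioning on $\rho$, we get
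$$
\int_0^1L_k=\mathbb P\Big(\max_{1\le i\le k}U_i\le U_0\Big)=\mathbb E\frac{\rho}{k+\rho},\qquad
\int_0^1R_k=\mathbb P\Big(\min_{1\le i\le k}U_i>U_0\Big)=\mathbb E\prod_{j=1}^k\frac j{j+\rho}.
$$
The second formula uses the fact that $\max_{1\le i\le k}E_i$ is distributed as $\sum_{j=1}^kE_j/j$.

Define
$$
a_k=\prod_{j=1}^k\frac j{j+\rho},\qquad b_k=\prod_{j=1}^k\frac j{j+1/\rho},\qquad S_k=a_k+b_k,\qquad c_k=\frac\rho{k+\rho}+\frac{1/\rho}{k+1/\rho}.
$$
Since $\rho$ and $1/\rho$ have the same distribution, $2I_k=\mathbb E(S_k-c_k)$. The difference $S_k-c_k$ vanishes at $\rho=1$ and is invariant under $\rho\mapsto1/\rho$. We show that it is positive for $\rho<1$ and $k\ge3$.

Put
$$
z=\frac{\rho+1/\rho}2,\qquad w=\frac{1/\rho-\rho}2,\qquad N_k=k^2+2kz+1,\qquad T_k=\frac{a_k-b_k}{a_k+b_k}.
$$
Then $N_k=(k+\rho)(k+1/\rho)$ and $c_k=2(kz+1)/N_k$. Direct calculation gives
$$
\frac{S_{k+1}}{S_k}=\frac{k+1}{N_{k+1}}(k+1+z+wT_k),\qquad \frac{c_{k+1}}{c_k}=\frac{k+1}{N_{k+1}}(k+1+z+y_k), \tag{S6}
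$$
where
$$
y_k=(z-1)\left\{1+\frac{k-1}{(k+1)(kz+1)}\right\}.
$$
Moreover,
$$
S_2=c_2=\frac{2(2z+1)}{4z+5},\qquad wT_2=(z-1)\left(1+\frac2{2z+1}\right).
$$

The ratio $a_k/b_k$ increases with $k$, and so does $T_k$. Hence $wT_k\ge wT_2>y_k$ for $k\ge2$. By (S6), $S_k>c_k$ for all $k\ge3$, and so $I_k>0$. The function $\Delta_k$ is then analytic and not identically zero on $(0,1)$, so its zeros are isolated. This proves (i).

Taking $k=2$ in (S6) gives
$$
I_3=\mathbb E\frac{5(z-1)}{2(3z+5)(4z+5)} .
$$
Consider an independent copy $(U_1',U_2')$ of $(U_1,U_2)$ with frailty $V'$. Given $(V,V')$, the signs of $U_1-U_1'$ and $U_2-U_2'$ are independent with mean $(V-V')/(V+V')$. Therefore $\tau=\mathbb E\{(z-1)/(z+1)\}$. Also $\varphi=3\mathbb Ec_2-2=\mathbb E\{4(z-1)/(4z+5)\}$. Thus
$$
\tau-\varphi=\mathbb E\frac{z-1}{(z+1)(4z+5)}>0 .
$$

For $z>1$, the ratio of the integrands of $I_3$ and $\tau-\varphi$ is $5(z+1)/\{2(3z+5)\}$. It increases from $5/8$ to $5/6$, which proves the bounds in (ii). If $V$ takes two values, then $z$ takes only the value $1$ and one other value, which can be chosen freely. Hence both constants are sharp.

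For Corollary 2, let $\bar\alpha$ denote its left-hand side. Since $L_k(u),R_k(u)\le u$, we have $|\Delta_k(u)|\le u|\alpha_k(u)|$. Proposition 1 then gives
$$
I_3=\int_0^{1/2}(2\Delta_3-3\Delta_2)\,du\le5\bar\alpha\int_0^{1/2}u\,du=\tfrac58\bar\alpha,
$$
and the claim follows from (ii). ∎

### S1.5 Proof of Theorem 4

Write $A=L_2$, $B=L_3$ and $f=1-\psi$. Since $\psi$ is $3$-monotone, $\psi'$ is concave on $(0,\infty)$. Its right derivative $\chi$ is non-negative and non-increasing. It is positive near $0$, for otherwise $\psi$ would be affine on $[0,\infty)$.

By Proposition 1 and (1), for all $t>0$,
$$
A(f(t))=2f(t)-f(2t)=\int_0^t\!\!\int_0^t\chi(x+y)\,dx\,dy, \tag{S7}
$$
$$
B(f(t))=3f(t)-3f(2t)+f(3t)=\int_0^t\!\!\int_0^t\{\chi(x+y)-\chi(x+y+t)\}\,dx\,dy. \tag{S8}
$$
By (S7), $A(u)>0$ for $u>0$. Since $A(\psi(s))=\psi(2s)$, the generator never vanishes. Consequently $\psi'<0$, the function $A$ is continuously differentiable on $(0,1)$, and $0<B(u)<A(u)<u$ there.

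*Step 1: a mean value inequality.* The third divided difference of $\psi$ at $2s,3s,4s,8s$ is non-positive, because $\psi'$ is concave. With $u=\psi(s)$, this reads
$$
B(u)\le\tfrac5{12}A(u)+\tfrac58A^{\circ2}(u)-\tfrac1{24}A^{\circ3}(u)=\tfrac12\{A(u)+A^{\circ2}(u)\}-\tfrac1{24}D(u), \tag{S9}
$$
where now $D=2A-3A^{\circ2}+A^{\circ3}$. Convexity of $\psi$ gives $D\ge0$.

Put $u_-=A(u)$ and $u_+=2u-A(u)$, so that $u$ is their midpoint. If $u=f(t)$, then $u_+=f(2t)$. Concavity gives $f(3t)\ge\{f(2t)+f(4t)\}/2$, so (S7) and (S8) imply
$$
B(u)\ge\tfrac32A(u)-\tfrac12A(u_+).
$$
Combining this with (S9), we obtain
$$
A(u)\le\tfrac12\{A(u_-)+A(u_+)\}-\tfrac1{24}D(u). \tag{S10}
$$

*Step 2: $A(u)/u\to0$ as $u\downarrow0$.* Let $\ell(u)=A(u)/u$ and $\lambda=\limsup_{u\downarrow0}\ell(u)$.

We first show that $\lambda<1$. Put $b=\max_{[1/4,1/2]}\ell<1$, and suppose that $A(u)-bu$ has a positive maximum on $[0,1/2]$. Its smallest maximizer $u$ lies in $(0,1/4)$, so $u_\pm\in[0,1/2]$. By (S10), the smaller point $u_-$ is also a maximizer, which is a contradiction. Hence $\lambda\le b<1$.

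Suppose that $\lambda>0$, and take $u_n\to0$ with $\ell(u_n)\to\lambda$. Division of (S10) by $u$ gives
$$
\ell(u)\le\frac{\ell(u)}2\,\ell(u_-)+\Big(1-\frac{\ell(u)}2\Big)\ell(u_+)-\frac{D(u)}{24u}.
$$
By the definition of $\lambda$, this forces $\ell(A(u_n))\to\lambda$ and $D(u_n)/u_n\to0$. The same argument applied to the sequence $A(u_n)$ gives $\ell(A^{\circ2}(u_n))\to\lambda$. But then
$$
D(u_n)/u_n\to2\lambda-3\lambda^2+\lambda^3=\lambda(1-\lambda)(2-\lambda)>0,
$$
a contradiction. Thus $\lambda=0$.

*Step 3: $f'(0)$ and $\chi(0+)$ are finite.* Let $u=f(t)$. Differentiating (S7) gives $A'(u)f'(t)=2\int_t^{2t}\chi$. Subtracting (S8) from (S7) gives $A(u)-B(u)\le t\int_t^{2t}\chi$. Since $f(t)\ge tf'(t)$, it follows that
$$
\frac{uA'(u)}{A(u)}\ge2\left\{1-\frac{B(u)}{A(u)}\right\}. \tag{S11}
$$

By Step 2, $f(2t)\ge1.5f(t)$ for small $t$, whence $f(t)\le Kt^{1/2}$ near $0$. Also $A(f(t))\ge t^2\chi(2t)\ge ct^2$ for small $t$. Together with (S9) and Step 2, these facts give $u_0\in(0,1)$ such that
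$$
A(u)\ge u^5,\qquad B(u)/A(u)\le9/20,\qquad 0<u\le u_0 .
$$
The right-hand side of (S11) is then at least $1.1$ on $(0,u_0]$.

Put $s_0=\psi^{-1}(u_0)$ and $J(s)=\log\{\psi(2s)/\psi(3s)\}$. For $s\ge s_0$, we have $J(s)\ge\log(20/9)$ and
$$
J(2s)=\log\frac{A(\psi(2s))}{A(\psi(3s))}\ge1.1\,J(s).
$$
Hence $B(u)/A(u)\le(9/20)^{1.1^n}$ for $u\le A^{\circ n}(u_0)$. Since $A^{\circ n}(u_0)\ge u_0^{5^n}$,
$$
\int_0^{u_0}\frac{B(u)}{A(u)}\,\frac{du}u\le\log(1/u_0)\sum_{n\ge0}5^{n+1}(9/20)^{1.1^n}<\infty .
$$

Integrating (S11) against $du/u$ now gives $A(u)\le Ku^2$. By (S7), $f(2t)/\{2f(t)\}\ge1-Kt^{1/2}$ for small $t$. Multiplying these inequalities over dyadic values of $t$ shows that $f(t)/t$ stays bounded along a sequence tending to $0$. By concavity, $0<f'(0)<\infty$. Then $t^2\chi(2t)\le A(f(t))\le Kt^2$ gives $0<\chi(0+)<\infty$.

Rescaling the argument of $\psi$ does not change $C$, so we may assume that $f'(0)=\chi(0+)=p$ for some $p>0$. Then (S7) gives $A(u)\sim u^2/p$. Consequently
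$$
\varepsilon(u)=\sup_{0<v\le u}\big|\log\{pA(v)/v^2\}\big|
$$
is finite and non-decreasing on $(0,1)$, and $\varepsilon(0+)=0$.

*Step 4: $A$ controls $B$.* Let $H(s)=\log\{p/\psi(s)\}$, so that $|H(2s)-2H(s)|\le\varepsilon(\psi(s))$. The limit $h(s)=\lim2^{-n}H(2^ns)$ exists locally uniformly on $(0,\infty)$, and
$$
h(2s)=2h(s),\qquad |h(s)-H(s)|\le\varepsilon(\psi(s)).
$$
Since $H(s)\to\infty$ as $s\to\infty$, the function $h$ is positive. Thus $P(x)=\log h(e^x)-x$ is continuous with period $\log2$. With $v_n=\psi(2^ns)$,
$$
\frac{h(3s)}{h(s)}=\lim_{n\to\infty}\frac{\log B(v_n)}{\log v_n}. \tag{S12}
$$

Under (b), the limit in (S12) does not depend on $s$.

Under (a), $\chi$ is convex, non-increasing and not constant, so its slope is at most $-c$ on some interval $(0,t_1)$. Then (S8) gives $B(u)\ge cu^3$ for small $u$, and the limit in (S12) is at most $3$.

In either case $P(x+\log3)-P(x)$ does not change sign. Its integral over a period is zero, so it vanishes identically. Hence $h(3s)=3h(s)$, and for $u=\psi(s)\in(0,1)$,
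$$
\big|\log\{p^2B(u)/u^3\}\big|=|3H(s)-H(3s)|\le4\varepsilon(u). \tag{S13}
$$

*Step 5: identification of $f$ near $0$.* The function $f_0(t)=p(1-e^{-t})$ satisfies
$$
2f_0(t)-f_0(2t)=f_0(t)^2/p,\qquad 3f_0(t)-3f_0(2t)+f_0(3t)=f_0(t)^3/p^2 .
$$
Put $r=f-f_0$. Restricting the integral in (S8) to $x+y\le t/2$ and using (S13), we get
$$
\frac{t^2}8\{\chi(t/2)-\chi(t)\}\le B(f(t))\le Kt^3
$$
for small $t$. Summation over dyadic values gives $p-\chi(t)=O(t)$. Hence $r'(t)=O(t^2)$ and $r(t)=O(t^3)$.

Define $\varrho(t)=r(t)/t^3$ and $M(t)=\sup_{0<x\le t}|\varrho(x)|$. Both $\varrho(t)$ and $t\varrho'(t)$ are bounded near $0$.

Let $u=f(t)$, so that $u\sim pt$. By (S7),
$$
A(u)-u^2/p=2r(t)-r(2t)-\{f(t)^2-f_0(t)^2\}/p .
$$
This is at most $Kt^3M(2t)$ in absolute value. As $tM(2t)$ is non-decreasing, $\varepsilon(u)\le KtM(2t)$ for small $t$. Then (S13) gives $|B(u)-u^3/p^2|\le Kt^4M(2t)$. Also $|f(t)^3-f_0(t)^3|\le Kt^5M(t)$. Substituting these bounds in (S8) and dividing by $t^3$, we find $t_0>0$ such that
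$$
|27\varrho(3t)-24\varrho(2t)+3\varrho(t)|\le KtM(2t),\qquad 0<t\le t_0 . \tag{S14}
$$

We claim that $M(0+)=0$. Otherwise, take $t_n\to0$ with $\varrho(t_n)\to\mu$, where $|\mu|=M(0+)>0$. Since $27=24+3$, inequality (S14) at $t=t_n/3$ forces
$$
\varrho(2t_n/3)\to\mu,\qquad \varrho(t_n/3)\to-\mu .
$$
Repeating this argument gives, for all integers $j,k\ge0$,
$$
\varrho\big((2/3)^jt_n\big)\to\mu,\qquad \varrho\big(3^{-2k-1}t_n\big)\to-\mu .
$$
The ratio $\log(3/2)/\log9$ is irrational, so $(2/3)^j3^{2k+1}$ can be made arbitrarily close to $1$. This contradicts the boundedness of $t\varrho'(t)$ and proves the claim.

Inequality (S14) also gives $M(3t)\le(1+Kt)M(2t)$ for $t\le t_0$. By iteration,
$$
M(3t_0)\le M(0+)\prod_{j\ge0}\{1+K(2/3)^jt_0\}=0 .
$$
Thus $f=f_0$ on $[0,3t_0]$.

*Step 6: continuation.* Suppose that $f=f_0$ on $[0,T]$. By (S7), $A(u)=u^2/p$ for $u\le f(T/2)$. Then $\varepsilon$ vanishes on this range, and (S13) gives $B(u)=u^3/p^2$ there. By (S8), $f(3t)=f_0(3t)$ for $t\le T/2$. Hence $f=f_0$ on $[0,3T/2]$, and by induction on all of $[0,\infty)$.

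Since $f(\infty)=1$, we have $p=1$ and $\psi(t)=e^{-t}$. This is the generator of the independence copula. ∎
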